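# A Sharp Convergence Threshold for Simultaneous Perturbation Stochastic Approximation on Noisy Ellipsoid Models

Claude

*Autonomous unpublished manuscript*

## Abstract

If the noise strength is proportional to the function value at the current iterate, Simultaneous Perturbation Stochastic Approximation (SPSA) may converge or diverge from the same start point. Finck and Beyer conjectured that on the sphere model the success probability jumps from 1 to 0 at a critical initial value as the dimension grows. This conjecture is proved here and extended to positive definite quadratic functions with large effective rank $r$ and condition number $\kappa$ satisfying $\ln\kappa=o(r^{1/8})$. The assumptions are constant step sizes, a gradient step at a fixed fraction of its stability limit, a fixed number of gradient samples, and iid sub-Gaussian noise with bounded density. A deterministic recursion locates the threshold. Outside a window of relative width $O(\ln^4(r\kappa)/\sqrt r)$, with high probability, runs started below the threshold converge geometrically and runs started above it diverge doubly exponentially. On the sphere the limiting success probability inside the window is determined exactly, which shows that the order $r^{-1/2}$ cannot be improved.

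*Keywords:* stochastic gradient approximation, noisy optimization, ellipsoid model, success probability, sharp threshold

## 1. Introduction

In many measurements and simulations the error grows with the measured value. An optimizer can then be caught in a feedback loop: a poor iterate produces strong noise, and strong noise produces a poorer iterate. This raises the question of which start points lead to a successful run.

For SPSA [1], Finck and Beyer [2] studied this question on the $N$-dimensional sphere. They computed the expected one-step improvement, called the quality gain, and derived convergence criteria and mean value dynamics for three models:

- no noise,
- constant noise strength,
- state-dependent noise strength, proportional to the function value.

In the first two models the second moments obey linear equations, so taking expectations loses nothing. In the third model the equations do not close, and the criterion in [2] rests on neglecting the fluctuations. Based on simulations, a jump of the success probability for $N\to\infty$ was conjectured [2, after Eq. (69)]. Ellipsoids and non-Gaussian noise were named as open directions.

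Other analyses do not locate such a threshold. Noise-free SPSA was treated in [3]. Song et al. [4] found the exact mean-square stability limit of two-point methods on noise-free quadratics. Jia and Ouyang [5] proved convergence when the noise *variance* is at most proportional to the optimality gap, whereas here it is proportional to the square of the gap. Chen and Wild [6] handle multiplicative noise by adapting the difference parameter. Closest in mechanism is the work of Lauand and Meyn [7]. For single-observation SPSA on a one-dimensional quadratic, they give sufficient conditions for divergence and for boundedness, and they modify the algorithm to remove the divergence.

The present work proves the conjecture of [2] for constant step sizes. It also gives a criterion that is necessary and sufficient, up to a vanishing window, on ellipsoids whose effective rank is large compared with a power of the logarithm of the condition number. The start point and the orientation of the ellipsoid are arbitrary.

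Several ideas are borrowed. Describing stochastic gradient methods on quadratics by Volterra equations is due to Paquette et al. [8]; see also [9]. Those equations are linear and the concentration results concern bounded rescaled time, while a threshold requires a superlinear equation and unbounded time. The use of convexity, and of a gauge of the solvable data, for superlinear integral equations follows Kalton and Verbitsky [10]. The majorants in Section 3.4 are built by Rubio de Francia's iteration [11]. The step that connects these tools is Lemma 1, which bounds all fluctuations by a convolution of the run itself with a kernel of small mass.

Section 2 fixes the algorithm and the noise models. The threshold is derived in Section 3, and the critical window on the sphere in Section 4. Section 5 compares the result with the quality gain criterion, and Section 6 concludes. Two technical proofs are given in the appendices.

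## 2. The SPSA Algorithm and the Noise Models

Let $f(x)=x^{\mathrm T}Hx$ on $\mathbb R^N$, $N\ge2$, where $H$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$. The effective rank and the condition number are
$$r=\operatorname{tr}H/\lambda_1,\qquad \kappa=\lambda_1/\lambda_N .$$
Thus $N/\kappa\le r\le N$, and $r=N$ on the sphere $H=I$.

In iteration $t$, SPSA draws $W$ independent vectors $\Delta_l$, uniform on $\{\pm1\}^N$, and measures $f$ at the points $x_t\pm c\Delta_l$. Each measurement error is $\sigma_\epsilon(x_t)$ times an independent copy of a fixed random variable with mean 0, variance 1, finite fourth moment and bounded density. As in [2], the noise strength is evaluated at the current iterate. The three models are
$$\sigma_\epsilon=0,\qquad \sigma_\epsilon=\text{const.},\qquad \sigma_\epsilon(x)=2\sigma^*f(x)/N\quad(\sigma^*>0).$$

Central differences are exact on quadratics. With constant step size factors $a,c>0$ the update therefore reads
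$$x_{t+1}=x_t-ag_t,\qquad g_t=\frac1W\sum_{l=1}^W\zeta_l\Delta_l,\qquad \zeta_l=2\Delta_l^{\mathrm T}Hx_t+\frac{\sigma_\epsilon(x_t)}{\sqrt2\,c}\,\xi_l. \tag{1}$$
Here $\xi_l$ is the difference of two standardized errors divided by $\sqrt2$. The $\xi_l$ are copies of a symmetric variable $\xi$ with variance 1, finite fourth moment, and density bounded by some $D$. The start point $x_0$ is deterministic, and $f_t=f(x_t)$.

Two standard inequalities for a vector $\Delta$ of independent signs will be used. For a fixed vector $y$, a fixed matrix $B$ and $L\ge1$, each of
$$(\Delta^{\mathrm T}y)^2\le2L\|y\|^2,\qquad |\Delta^{\mathrm T}B\Delta-\operatorname{tr}B|\le C\big(\sqrt L\|B\|_F+L\|B\|\big) \tag{2}$$
holds with probability at least $1-2e^{-L}$, where $C$ is absolute. These are the inequalities of Hoeffding and of Hanson and Wright [12].

## 3. Analysis of the Dynamical Behavior

### 3.1. From One Step to the Mean Value Recursion

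Put $A=I-2aH$ and $e_t=g_t-2Hx_t$. Then $x_{t+1}=Ax_t-ae_t$, and $e_t$ has conditional mean zero. Define
$$\iota(x)=\gamma\|Hx\|^2+\frac{a^2\sigma_\epsilon(x)^2}{2Wc^2}=\gamma\|Hx\|^2+\beta_0+\beta f(x)^2,\qquad \gamma=\frac{4a^2(N-1)}{NW}. \tag{3}$$
The constant $\beta_0$ is nonzero only for constant noise, and $\beta$ only for state-dependent noise. With $y=2Hx_t$, the fourth moments of the signs give
$$a^2\operatorname{Cov}(e_t\mid x_t)=\iota(x_t)I+\frac{a^2}{W}\Big(\frac{\|y\|^2}{N}I+yy^{\mathrm T}-2\operatorname{diag}(y_i^2)\Big).$$
The matrix in parentheses has trace zero, so $\iota$ is the average variance that one step adds per coordinate. For positive semidefinite $B$ it follows that
$$\big|a^2\mathrm E[e_t^{\mathrm T}Be_t\mid x_t]-\iota(x_t)\operatorname{tr}B\big|\le4\gamma\|B\|\,\|Hx_t\|^2\le 4\|B\|\,\iota(x_t). \tag{4}$$

Let $m_i(0)$ be the squared coordinates of $x_0$ in an orthonormal eigenbasis of $H$. The *mean value recursion* is defined by
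$$m_i(t+1)=(1-2a\lambda_i)^2m_i(t)+\gamma\sum_j\lambda_j^2m_j(t)+\beta_0+\beta u_t^2,\qquad u_t=\sum_i\lambda_im_i(t). \tag{5}$$
It is monotone in $m(0)$. For state-dependent noise put
$$\boxed{\ \rho(x_0)=\inf\{s>0:\ \text{the solution of (5) started from } m(0)/s \text{ is bounded}\}.\ } \tag{6}$$
Note that $\rho(sx_0)=s^2\rho(x_0)$.

On the sphere with state-dependent noise, (5) becomes
$$u_{t+1}=u_t+\mu u_t\Big(\frac{u_t}{f_c}-1\Big), \tag{7}$$
where
$$\mu=\frac{4a}{W}\big(W-a(N+W-1)\big),\qquad f_c=\frac{2Nc^2\big(W-a(N+W-1)\big)}{a\sigma^{*2}}.$$
The right-hand side of (7), evaluated at $f_t$, equals $\mathrm E[f_{t+1}\mid x_t]$. This is the quality gain formula of [2], and $f_c$ is the bound in [2, Eq. (41)]. For $0<\mu<1$ one has $\rho(x_0)=f_0/f_c$.

### 3.2. The Convergence Criterion

The noise-free stability limit for $a$ is close to $W/\operatorname{tr}H$ when $r$ is large (cf. [2, 4]). The step size is taken to be a fraction of this value.

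**Theorem 1.** *Fix $W$, the noise distribution and $\chi\in(0,\frac12]$. There is a constant $C_0$, depending on nothing else, with the following property. Suppose that*
$$\chi\le a\operatorname{tr}H/W\le1-\chi .$$
*Let $L\ge1+\ln(r\kappa)$, put*
$$\varepsilon=C_0\frac{L^4}{\sqrt r},\qquad \delta=C_0(r\kappa)^6\big(e^{-L}+\mathrm P(\xi^2>L)\big),$$
*and suppose that $\varepsilon\le\frac12$. Then each of the following holds with probability at least $1-\delta$.*

*(a) For state-dependent noise and $\rho(x_0)\le1-\varepsilon$, the run converges: $\limsup_t t^{-1}\ln f_t\le-\chi a\lambda_N$.*

*(b) For state-dependent noise and $\rho(x_0)\ge1+\varepsilon$, the run diverges: $f_t\to\infty$ and $\liminf_t t^{-1}\ln\ln f_t>0$.*

*(c) For the other two noise models, $|f_t-u_t|\le\varepsilon\sup_su_s$ for all $t\le(r\kappa)^3$.*

Parts (a) and (b) are the main result. Part (c) is a by-product of the type known for stochastic gradient descent [8, 9].

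For sub-Gaussian noise, $L$ can be taken to be a large multiple of $\ln(r\kappa)$. Then $\varepsilon=O(\ln^4(r\kappa)/\sqrt r)$ and $\delta=O(1/r)$. The threshold is thus sharp whenever $r\to\infty$ and $\ln\kappa=o(r^{1/8})$. If $\kappa$ is polynomially bounded in $r$, the choice $L=r^{1/9}$ shows that one finite noise moment of sufficiently high order is enough for $\varepsilon,\delta\to0$.

The experiments in [2] use $H=I$, $W=c=\sigma^*=1$ and $a=1/(2N)$, so that $f_c=2N^2$. Success means reaching a small target value. By (a) and the strong Markov property, the probability of ever reaching a positive target below $f_c/2$ differs from the probability of convergence by at most $\delta$. Theorem 1 therefore proves the conjectured jump at $f_0/N^2=2$.

The rest of this section proves the theorem.

### 3.3. The Dynamics as a Convolution Equation

Dividing $H$ and $\sigma_\epsilon$ by $\lambda_1$ and multiplying $a$ by $\lambda_1$ leaves the iterates unchanged. For state-dependent noise, a common rescaling of $x$ and $c$ gives $\beta$ any prescribed positive value. The theorem is invariant under both operations. Hence assume
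$$\lambda_1=1,\qquad \operatorname{tr}H=r,\qquad \chi/r\le a\le W/r,\qquad \beta\in\{0,r^{-2}\}.$$

The letters $C,C_1,C_2$ denote constants that depend only on $W$, $\chi$ and the noise distribution, and $C$ may change from line to line. Put
$$\eta=\frac{L^4}{\sqrt r},\qquad T=\lceil(r\kappa)^3\rceil,\qquad \nu=\frac1{r^2\kappa^3},\qquad F=2^{15}W^2(1+D^2)L .$$
Since $C_0$ is chosen last, $\eta$ may be assumed smaller than any given constant. In particular $r$ is large. Note that $\nu T\ge r$ and $F>4W$.

Sequences are indexed by $t\ge0$, and $(y*z)_t=\sum_{j=0}^ty_jz_{t-j}$. Squares and inequalities of sequences are meant termwise. The unit sequence at index $j$ is $\mathbf 1_j$. For $y\ge0$ write
$$|y|=\sum_j y_j,\qquad |y|_\nu=\sum_j e^{\nu j}y_j .$$
Both masses are multiplicative under convolution.

Define $K_0=J_0=0$ and, for $t\ge0$,
$$p_t=x_0^{\mathrm T}HA^{2t}x_0,\quad p'_t=\gamma x_0^{\mathrm T}H^2A^{2t}x_0,\quad K_{t+1}=\operatorname{tr}(HA^{2t}),\quad J_{t+1}=\gamma\operatorname{tr}(H^2A^{2t}).$$
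Since $\nu/(a\lambda_i)\le C/r$, summing geometric series yields
$$|J|_\nu\le(1+C/r)\frac{\gamma r}{4a}\le1-\frac\chi2 .$$
Thus $R=\sum_{n\ge0}J^{*n}$ satisfies $1\le|R|\le|R|_\nu\le2/\chi$. Likewise $N/(4a)\le|K|\le N/(2a)$.

Let $\bar\iota_t$ be the sum of the last three terms in the recursion (5). Iteration gives
$$u=p+K*\bar\iota,\qquad \bar\iota=p'+J*\bar\iota+\beta_0+\beta u^2 .$$
Eliminating $\bar\iota$, one obtains
$$u=\varphi+k*u^2,\qquad \varphi=p+K*R*(p'+\beta_0),\qquad k=\beta K*R. \tag{8}$$

A single run satisfies (8) up to a small convolution. Let $\tau=\inf\{t:f_t>F\}$ for state-dependent noise, and $\tau=\infty$ otherwise.

**Lemma 1.** *There is a deterministic sequence $w\ge0$, independent of $x_0$, with $|w|_\nu\le C_1\eta$, such that with probability at least $1-CT^2(e^{-L}+\mathrm P(\xi^2>L))$,*
$$\big|f_t-\varphi_t-(k*f^2)_t\big|\le\big(w*(f+r^2\beta_0)\big)_t\qquad\text{for all }t\le\min(\tau,T). \tag{9}$$

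The proof is given in Appendix A.

Part (c) follows at once. There $k=0$ and $u=\varphi$, so
$$\max_{t\le T}|f_t-u_t|\le C_1\eta\Big(\max_{t\le T}|f_t-u_t|+\sup_tu_t+r^2\beta_0\Big),$$
and $\sup_tu_t\ge\beta_0|K|\ge r^2\beta_0/(4W)$.

### 3.4. Stability of the Threshold

From now on the noise is state-dependent, so $\beta_0=0$ and $\beta=r^{-2}$. Put $\nu_0=\chi a/\kappa$. Apply (4) with $B=H$, and use $r\gamma\le4a(1-\chi)$, $a\le\chi/10$ and $\|Hx\|^2\ge f(x)/\kappa$. This gives
$$\mathrm E[f_{t+1}\mid x_t]\le f_t-4a(\chi-5a)\|Hx_t\|^2+f_t^2/r\le(1-2\nu_0)f_t+f_t^2/r. \tag{10}$$
The same computation for (5) gives
$$(1-4a)u_t+u_t^2/r\le u_{t+1}\le(1-2\nu_0)u_t+u_t^2/r. \tag{11}$$
By the left inequality, a bounded solution of (5) never exceeds $4ar\le4W$. By the right inequality, a solution that reaches $[0,r\nu_0]$ stays there.

Put $f_*=1/|k|$. The bounds on $|K|$ and $|R|$ yield
$$\chi^2/\kappa\le\chi^2r/N\le f_*\le4W. \tag{12}$$

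The sequence $\varphi$ is the output of (5) without the quadratic term. Similarly, $k_j/\beta$ is the output of that linear recursion at time $j-1$ when it starts from $(1,\dots,1)$. Hence
$$\varphi_t\le\varphi_0(1-2\nu_0)^t,\qquad k_j\le(1-2\nu_0)^{j-1}/r .$$
Since $\nu\le\nu_0$, whenever $\varphi_0\le F$ one has for all $t$
$$(e^{\nu t}-1)\varphi_t+F^2\sum_j(e^{\nu j}-1)k_j\le\frac{F\nu}{\nu_0}+\frac{CF^2\nu}{r\nu_0^2}\le\frac{CL^2}{r\kappa}\le C\eta f_*. \tag{13}$$

The error in (9) need not be small compared with $f_t$ at the same time $t$. It will be absorbed by a smoothed sequence. Define
$$\pi_j=\frac{e^{\nu j}w_j}{C_1\eta},\qquad P=\sum_{n\ge0}2^{-n-1}\pi^{*n}.$$
Then $|\pi|\le1$ and $|P|\le1$, and every sequence $y\ge0$ satisfies
$$y\le2P*y,\qquad \pi*P*y\le2P*y,\qquad (P*y)^2\le P*y^2. \tag{14}$$
The last inequality is Cauchy–Schwarz.

Let $\theta=C_2\eta\le\frac14$, where $C_2$ is a sufficiently large constant. A sequence $v$ is called a *supersolution for* $\psi$ if $0\le v\le F$ and $v\ge\psi+k*v^2$ on $[0,T]$.

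**Lemma 2.** *Let $\varphi$ belong to any start point, and let $v$ be a supersolution for $\varphi/(1-\theta)$. Suppose that $0\le y\le\varphi+k*y^2+w*y$ on $[0,n]$, where $n\le T$. Then*
$$y_t\le e^{-\nu t}\max\big(f_*,\max_{s\le T}v_s\big)\qquad\text{for }t\le n.$$

*Proof.* All sequences are restricted to $[0,T]$. Put $V=(P*v+f_*)/2$. By (14) and $|k|f_*^2=f_*$,
$$k*V^2\le\tfrac12\big(P*k*v^2+f_*\big)\le V,\qquad v\le4V,\qquad f_*\le2V,\qquad \pi*V\le2V .$$
Let $U=(1-\theta)v+\theta V/2$. Then $U\le\max(f_*,\max v)\le F$ and $U\le5V$. Convexity of the square gives
$$\varphi+k*U^2\le\varphi+(1-\theta)k*v^2+\tfrac\theta4k*V^2\le U-\tfrac\theta4V .$$

It is shown by induction that $z_t=e^{\nu t}y_t\le U_t$. Assume this for all times before $t$, and multiply the hypothesis at time $t$ by $e^{\nu t}$. Since $k_0=0$ and $\varphi_0\le v_0\le F$, inequality (13) yields
$$\begin{aligned}z_t&\le\varphi_t+(k*U^2)_t+C\eta f_*+C_1\eta(\pi*U)_t+w_0(z_t-U_t)\\&\le U_t-(\theta/4-C\eta)V_t+w_0(z_t-U_t).\end{aligned}$$
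Here $C$ does not depend on $C_2$. For $C_2\ge4C$, and since $w_0<1$, it follows that $z_t\le U_t$. ∎

**Lemma 3.** *If $0\le y\le F$ and $\varphi+k*y^2\le y+w*y$ on $[0,T]$, then $\rho(x_0)\le(1-\theta)^{-2}$.*

*Proof.* Put $V=P*y\le F$. By (14), on $[0,T]$,
$$w*y\le4C_1\eta V,\qquad k*V^2\le P*k*y^2\le V+w*V\le2V .$$
Let $v=(1-\theta)y+\theta V/4$. For $C_2\ge32C_1$, convexity gives
$$(1-\theta)\varphi+k*v^2\le(1-\theta)y+4C_1\eta V+\theta V/8\le v .$$
So $v$ is a supersolution for $(1-\theta)\varphi$.

The mean value solution $u$ for the start point $(1-\theta)x_0$ satisfies $u=(1-\theta)^2\varphi+k*u^2$. Lemma 2, applied to this start point, gives
$$u_T\le Fe^{-r}\le\chi^2/\kappa\le r\nu_0 .$$
By (11) this solution is bounded for all time. ∎

### 3.5. Small and Large Function Values

It remains to follow a run after it has become very small or very large.

**Lemma 4.** *With probability at least $1-f_0/(r\nu_0)$, the sequence $(1-\nu_0)^{-t}f_t$ is bounded.*

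*Proof.* Stop this sequence when $f_t$ first exceeds $r\nu_0$. By (10) the stopped sequence is a nonnegative supermartingale. It is therefore almost surely bounded, and by the maximal inequality it is stopped with probability at most $f_0/(r\nu_0)$. ∎

**Lemma 5.** *If $f_0>F$, then with probability at least $1-Cre^{-L}$ one has $f_t\to\infty$ and $f_{t+1}\ge f_t^{3/2}$ for all large $t$.*

The proof is given in Appendix B.

*Proof of Theorem 1(a) and (b).* Choose $C_0\ge4C_2$, so that $\varepsilon\ge4\theta$.

In case (a), the solution $v$ of (5) started from $m(0)/(1-\theta)$ is bounded. Hence $v\le4W$, and by (8) it is a supersolution for $\varphi/(1-\theta)$. On the event (9), Lemma 2 and (12) give $f_t\le4We^{-\nu t}$ for $t\le\min(\tau,T)$. As $F>4W$, this forces $\tau>T$ and $f_T\le4We^{-r}$. Now apply Lemma 4 at time $T$. Its failure probability is at most $C\kappa e^{-r}\le Ce^{-L}$, and $\nu_0=\chi a\lambda_N$.

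In case (b), $\rho(x_0)\ge1+4\theta>(1-\theta)^{-2}$. On the event (9), Lemma 3 with $y=f$ excludes $\tau>T$. Lemma 5 and the strong Markov property at $\tau$ give the claim.

In all cases the failure probabilities add up to at most $\delta$ if $C_0$ is large. ∎

## 4. The Critical Window on the Sphere

Inside the window both outcomes occur. Their probabilities depend on the fourth moment of the noise and on how strongly $x_0$ is concentrated on a few coordinates. Let $\Phi$ be the standard normal distribution function, and put $I_t=\|x_t\|_4^4/\|x_t\|_2^4\in[0,1]$.

**Theorem 2.** *Let $H=I$, let the noise be state-dependent with a fixed sub-Gaussian distribution as in Section 2, and let $W$ be fixed. Suppose that, as $N\to\infty$,*
$$aN/W\to\vartheta\in(0,1),\qquad \sqrt N\,(f_0/f_c-1)\to z\in\mathbb R,\qquad I_0\to\bar I .$$
*Then $\mathrm P(f_t\to0)\to\Phi(-z/\varsigma)$ and $\mathrm P(f_t\to\infty)\to\Phi(z/\varsigma)$, where*
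$$\varsigma^2=2+2\vartheta(1-\vartheta)(\mathrm E\xi^4-3)-\frac{4\vartheta(1-\vartheta)^2}{2-\vartheta}\,\bar I>0. \tag{15}$$

*Proof.* The dynamics is linearized at the unstable point $f_c$, as is customary for small-noise exit problems [13]. Put $y_t=f_t/f_c-1$. By (7),
$$y_{t+1}=(1+\mu)y_t+\mu y_t^2+d_t,$$
where the $d_t$ are martingale differences and $N\mu\to4\vartheta(1-\vartheta)W$. Let $n$ be the least integer with $(1+\mu)^n\ge\ln^5N$. Let $\sigma$ be the first time with $|y_t|>N^{-1/3}$.

*The increments.* With $S_l=\Delta_l^{\mathrm T}x_t/\|x_t\|$ one has $\zeta_l=2\sqrt{f_t}\,(S_l+b_t\xi_l)$, where $b_t^2=\sigma^{*2}f_t/(2N^2c^2)$. Uniformly on $\{t<\sigma\}$, $b_t^2\to b^2=(1-\vartheta)/\vartheta$.

Expand $\|x_t-ag_t\|^2$. Every fixed moment norm of $S_l$ and $\xi_l$ is bounded, and that of $\Delta_l^{\mathrm T}\Delta_{l'}$ is $O(\sqrt N)$ for $l\ne l'$. Hence, uniformly on $\{t<\sigma\}$ and in the conditional $L^4$ norm,
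$$Nd_t=4\vartheta\sum_{l=1}^WX_l+o(1),\qquad X_l=(1-\vartheta)(\xi_l^2-S_l^2)+(2\vartheta-1)bS_l\xi_l .$$
Given $x_t$, the $X_l$ are independent and centered. Since $\mathrm E[S_l^4\mid x_t]=3-2I_t$,
$$\mathrm E[X_l^2\mid x_t]=\frac{1-\vartheta}{\vartheta}+(1-\vartheta)^2(\mathrm E\xi^4-3-2I_t).$$

*The linearization.* Define $M_t=\sqrt N\sum_{s<\min(t,\sigma)}(1+\mu)^{-s-1}d_s$. For $t\le\sigma$,
$$\sqrt N(1+\mu)^{-t}y_t=\sqrt Ny_0+M_t+O(N^{-1/6}). \tag{16}$$
The martingale $M$ is bounded in $L^2$, uniformly in $N$. By Doob's inequality and (16), $\max_{t\le\min(n,\sigma)}|y_t|$ is of order $\ln^5N/\sqrt N$ in probability. Hence $\mathrm P(\sigma\le n)\to0$.

*The evolution of $I_t$.* For $t\le\sigma$,
$$x_t-(1-2a)^tx_0=-\sum_{s<t}(1-2a)^{t-1-s}\,ae_s\,1_{\{s<\sigma\}}.$$
Each coordinate of $ae_s1_{\{s<\sigma\}}$ has $L^4$ norm $O(\sqrt{f_c}/N)$. By Burkholder's inequality, each coordinate of the sum has fourth moment $O(f_c^2/N^2)$, uniformly in $t$. The expected value of $\|\cdot\|_4^4$ of the sum is thus $O(f_c^2/N)$. Consequently $\big(I_t-(1-2a)^{4t}I_0\big)1_{\{t<\sigma\}}\to0$ in $L^1$, uniformly in $t$.

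*The limit.* The sum of the conditional variances of the increments of $M$ up to time $n$ now converges in probability to
$$16\vartheta^2W\int_0^\infty e^{-8\vartheta(1-\vartheta)Ws}\Big[\frac{1-\vartheta}\vartheta+(1-\vartheta)^2\big(\mathrm E\xi^4-3-2\bar Ie^{-8\vartheta Ws}\big)\Big]ds=\varsigma^2 .$$
Since $\mathrm E\xi^4\ge1$ and $\vartheta(1-\vartheta)^2\le4/27$, this number is positive. The sum of the fourth moments of the increments is $O(1/N)$. By the martingale central limit theorem [14, Corollary 3.1], these two facts imply that $M_n$ converges in law to $\mathcal N(0,\varsigma^2)$.

By (16), $\sqrt Ny_n/\ln^5N$ converges in law to $\mathcal N(z,\varsigma^2)$. With probability tending to one, $x_n$ therefore lies outside the window $O(\ln^4N/\sqrt N)$ of Theorem 1, and the sign of $y_n$ decides the outcome. ∎

For the setting of [2], with Gaussian noise and $\bar I=0$, the success probability at $f_0=2N^2(1+z/\sqrt N)$ tends to $\Phi(-z/\sqrt2)$. In particular, $\varepsilon$ in Theorem 1 cannot be replaced by $o(r^{-1/2})$ while $\delta\to0$.

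## 5. Comparison with the Quality Gain Criterion

In [2], convergence is identified with a positive quality gain $f_t-\mathrm E[f_{t+1}\mid x_t]$. Theorem 1 confirms the resulting threshold on the sphere. This section shows where that identification fails. The noise is Gaussian and state-dependent, and the normalization of Section 3.3 is used.

### 5.1. The Expected Function Value

Inequalities (B.1) and (B.2) of Appendix B hold for all $H$ and $a$. By (B.1), a run from any $x_0\ne0$ exceeds any given level in one step with positive probability. By (B.2) it then diverges with positive probability. Fatou's lemma gives $\mathrm Ef_t\to\infty$.

Thus there is no convergence in expectation, even far below the threshold. The criterion is valid as a statement about typical runs.

### 5.2. The Cigar Function

Let $H=\operatorname{diag}(1,\dots,1,1/\kappa)$ with $N$ large, and let $a=W/(2r)$. The bounds (12) and $\varphi_t\le f_0$ require only that $r$ is large. They give $f_*\ge1/C$ for all $\kappa$. If $f_0\le f_*/4$, induction in (8) gives $u_t\le f_*/2$. Hence $\rho(x_0)\le4f_0/f_*$.

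Choose $x_0$ on the last axis with $f_0=f_*/8$. Then $\rho(x_0)\le\frac12$, while
$$\mathrm Ef_1\ge(1-4a/\kappa)f_0+f_0^2/r>f_0\qquad\text{for }\kappa>16W/f_* .$$
For a large fixed $\kappa$ and $N\to\infty$, the initial quality gain is therefore negative, yet the run converges with probability tending to one. On ellipsoids the sign of the quality gain does not decide the outcome.

The same example shows that Theorem 1 needs some restriction on $\kappa$. Fix $N$ and $\delta'>0$, and let $\kappa\to\infty$. Here $\Delta^{\mathrm T}H\Delta=r$ for every sign vector. By (B.2) there is a level $F'$, independent of $\kappa$, above which a run diverges with probability at least $1-\delta'$. By (B.1), each step from $f_t\ge f_0/2$ exceeds $F'$ with probability at least some $q>0$, also independent of $\kappa$.

While $f_t\le F'$, the expected step length is bounded independently of $\kappa$, whereas the last coordinate starts at modulus $\sqrt{\kappa f_0}\to\infty$. So for fixed $n$, the probability of falling below $f_0/2$ within $n$ steps and before exceeding $F'$ tends to zero. The upper limit of the success probability is thus at most $(1-q)^n+\delta'$. Since $n$ and $\delta'$ are arbitrary, the success probability tends to zero, although $\rho(x_0)\le\frac12$.

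## 6. Summary and Conclusion

For SPSA with constant step sizes and state-dependent noise, and under the assumptions of the two theorems, it was shown that

a) the deterministic quantity $\rho(x_0)$ separates geometric convergence from doubly exponential divergence on ellipsoids, which includes the jump conjectured for the sphere in [2];

b) the transition has relative width at most $r^{-1/2}$, up to logarithms of $r\kappa$, for sub-Gaussian noise, and on the sphere it has an explicit Gaussian profile of width $N^{-1/2}$.

The logarithmic factor and the constants were not optimized. The analysis does not cover decreasing step sizes, a number of gradient samples growing with the dimension, or noise strengths evaluated at the perturbed points. The transition profile on general ellipsoids also remains open.

## Appendix A. Deriving the Error Bound of Lemma 1

Write $\iota_s=\iota(x_s)$ and $h_s=f_s+r^2\beta_0$. The case $h_0=0$ is trivial and is excluded. By (3),
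$$\iota_s\le CLh_s/r^2\qquad\text{for }s<\tau. \tag{A.1}$$
For $B\in\{H,H^2\}$ put $B_j=BA^{2j}$. These matrices are positive semidefinite and decrease in $j$, and $\operatorname{tr}B_j\le r$.

Define $\omega_0=0$, $\omega_1=1+r$, and $\omega_j=\|HA^{2(j-1)}\|$ for $j\ge2$. For an eigenvalue $\lambda\in(2^{-n-1},2^{-n}]$,
$$\lambda(1-2a\lambda)^{2j}\le2^{-n}\exp(-2a2^{-n}j).$$
Since $\nu\le a2^{-n}$, the sum of this bound over $j$ with weights $e^{\nu j}$ is at most $C/a$. At most $1+\log_2\kappa$ values of $n$ occur. Therefore
$$|\omega|_\nu\le CrL. \tag{A.2}$$

**Step 1: a good event.** Let $\mathcal G$ be the event that in every iteration $s<T$, for all $l\le W$, $j<T$ and both choices of $B$,
$$\xi_l^2\le L,\qquad \Delta_l^{\mathrm T}B_j\Delta_l\le CL\operatorname{tr}B_j,$$
$$(\Delta_l^{\mathrm T}y)^2\le2L\|y\|^2\quad\text{for }y\in\{Hx_s,\ \nabla\iota(x_s),\ B_jAx_s\}.$$
The vectors $y$ are determined by $x_s$. By (2), $\mathcal G$ fails with probability at most $CT^2e^{-L}+WT\,\mathrm P(\xi^2>L)$. On $\mathcal G$ one has $a|\zeta_l|\le C\sqrt{L\iota_s}$. Hence, for the listed vectors $y$,
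$$a|y^{\mathrm T}g_s|\le CL\sqrt{\iota_s}\,\|y\|,\qquad a^2g_s^{\mathrm T}B_jg_s\le CL^2\iota_s\operatorname{tr}B_j. \tag{A.3}$$
The same bounds hold for $e_s$ in place of $g_s$, because $a\|Hx_s\|\le C\sqrt{\iota_s}$.

On $\mathcal G$, for $s<\min(\tau,T)$,
$$h_{s+1}\le4h_s,\qquad \iota_{s+1}\ge(1-CL^2/r)\,\iota_s. \tag{A.4}$$
For the first bound, the triangle inequality, (A.3) and (A.1) give $\sqrt{f_{s+1}}\le\sqrt{f_s}+CL^{3/2}\sqrt{h_s/r}$. For the second, $\iota$ is convex, so $\iota_{s+1}\ge\iota_s-a\nabla\iota(x_s)^{\mathrm T}g_s$. Now use (A.3) and
$$\|\nabla\iota(x_s)\|\le\big(2\sqrt\gamma+4\sqrt{\beta f_s}\big)\sqrt{\iota_s}\le C\sqrt{L\iota_s}/r .$$

**Step 2: a martingale for each terminal time.** Fix $B$ and $1\le t\le T$. Below, $j$ stands for $t-1-s$. Define
$$Y_s=x_s^{\mathrm T}B_{t-s}x_s,\qquad S=Y_0+\sum_{s<t}\iota_s\operatorname{tr}B_j,\qquad Z=(\omega*\iota)_t .$$
Then $\sum_{s<t}\iota_s\|B_j\|\le Z$ and $r\iota_{t-1}\le Z$. Moreover,
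$$Y_{s+1}-Y_s=-2a(B_jAx_s)^{\mathrm T}e_s+a^2e_s^{\mathrm T}B_je_s .$$
Let $d_s$ be this increment minus its conditional mean. Put $M_s=\sum_{n<s}d_n$ and $M^*=\max_{s\le t}|M_s|$. By (4),
$$|Y_t-S|\le4Z+M^*,\qquad \max_{s\le t}Y_s\le S+4Z+M^*. \tag{A.5}$$

Since $\|B_jAx_s\|^2\le\|B_j\|Y_s$, on $\mathcal G$ one has
$$d_s^2+\mathrm E[d_s^2\mid x_s]\le CL^2\iota_s\|B_j\|Y_s+CL^4(\iota_s\operatorname{tr}B_j)^2. \tag{A.6}$$
The bound on $d_s^2$ follows from (A.3) and (4). For the conditional moment, the linear term is bounded by (4) with a matrix of rank one. The quadratic term is bounded using
$$a^4\,\mathrm E[\zeta_l^4(\Delta_l^{\mathrm T}B_j\Delta_l)^2\mid x_s]\le C(\iota_s\operatorname{tr}B_j)^2 .$$
This follows from the independence of $\xi_l$ and $\Delta_l$, from $\mathrm E\xi^4<\infty$, and from the Khintchine bounds $\mathrm E(\Delta^{\mathrm T}y)^8\le C\|y\|^8$ and $\mathrm E(\Delta^{\mathrm T}B_j\Delta)^4\le C(\operatorname{tr}B_j)^4$.

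**Step 3: no single step dominates.** Suppose that $\mathcal G$ holds and $t\le\tau$. By (A.4) there is an integer $n\ge r/(CL^2)$ such that $\iota_{s'}\ge\iota_s/2$ whenever $s\le s'<\min(s+n,t)$.

If $s+n\le t$, then $n$ terms of the sum defining $S$ are each at least $\frac12\iota_s\operatorname{tr}B_j$. Otherwise $\iota_s\operatorname{tr}B_j\le2r\iota_{t-1}$. In both cases
$$\iota_s\operatorname{tr}B_j\le CL^2S/r+2Z .$$
Let $Q_s=\sum_{i<s}(d_i^2+\mathrm E[d_i^2\mid x_i])$. Summing (A.6) and using (A.5) yields
$$Q_t\le CL^2(S+Z+M^*)Z+CL^4S(L^2S/r+Z).$$
With $G=\eta S+L^5Z/\eta=\eta S+L\sqrt r\,Z$, this implies
$$LQ_t\le C(G^2+\eta M^*G). \tag{A.7}$$

By (A.1) and (A.4), both $S$ and $Z$ are at most $4^Th_0$. Also $S\ge4^{-T}f_0/\kappa+\beta_0$. Since $T\ge(r\kappa)^3$, it follows that
$$2^{-4T}h_0\le G\le2^{4T}h_0 .$$

**Step 4: concentration.** For every real $\alpha$, the process $\exp(\alpha M_s-\alpha^2Q_s/2)$ is a supermartingale [15]. This is a consequence of $e^{z-z^2/2}\le1+z+z^2/2$.

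Apply the maximal inequality with $\alpha=\pm L/(2^mh_0)$, for all integers $|m|\le4T$, all $t\le T$ and both $B$. Outside an event of probability $CT^2e^{-L}$, all these choices satisfy
$$M^*\le|\alpha|Q_t/2+L/|\alpha| .$$
On $\mathcal G$ and for $t\le\tau$, choose $m$ with $G\le2^mh_0\le2G$. Then (A.7) gives $M^*\le CG+C\eta M^*$, so $M^*\le CG$. By (A.5), $|Y_t-S|\le CG$. Using $S\le Y_t+|Y_t-S|$ and the smallness of $\eta$, one obtains
$$|x_t^{\mathrm T}Bx_t-S|\le C\eta\,x_t^{\mathrm T}Bx_t+CL\sqrt r\,(\omega*\iota)_t. \tag{A.8}$$

**Step 5: eliminating $\iota$.** Put $w'=C\eta\big(\mathbf 1_0+\omega/(rL)\big)$ with a large constant $C$. By (A.2), $|w'|_\nu\le C\eta$. Use (A.8) for $B=H$ together with (A.1), and for $B=H^2$ after multiplication by $\gamma\le C/r^2$. On $[0,\min(\tau,T)]$ this gives
$$f=p+K*\iota+z,\qquad \iota=p'+J*\iota+\beta_0+\beta f^2+z',$$
where $z_0=z'_0=0$, $|z_t|\le(w'*h)_t$ and $|z'_t|\le(w'*\iota)_t$. Solving the second equation for $\iota$ yields
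$$f-\varphi-k*f^2=z+K*R*z' .$$
Convolutions commute, and the first equation gives $K*\iota\le h+w'*h$. Hence (9) holds with
$$w=w'+R*w'*(\mathbf 1_0+w'),$$
and $|w|_\nu\le C_1\eta$ for a suitable $C_1$. ∎

## Appendix B. Proving the Divergence in Lemma 5

Consider iteration $t$. Let $\Gamma_{ll'}=\Delta_l^{\mathrm T}H\Delta_{l'}$. Let $\Pi$ be the projection onto the span of $\Delta_1,\dots,\Delta_W$ that is orthogonal for the inner product given by $H$. The step lies in this span, so
$$f_{t+1}=f_t-f(\Pi x_t)+f(\Pi x_{t+1}).$$
By (1), $\Delta_1^{\mathrm T}Hx_{t+1}$ is an affine function of $\xi_1$ with squared slope $f_t^2\Gamma_{11}^2/(Wr^2)$. Thus, for some $\xi^\circ$ independent of $\xi_1$,
$$f_{t+1}\ge f(\Pi x_{t+1})\ge\frac{(\Delta_1^{\mathrm T}Hx_{t+1})^2}{\Gamma_{11}}=\frac{f_t^2\,\Gamma_{11}}{Wr^2}(\xi_1-\xi^\circ)^2. \tag{B.1}$$
Let $\Gamma_{\min}=\min_\Delta\Delta^{\mathrm T}H\Delta\ge r/\kappa$. The density bound gives
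$$\mathrm P\big(f_{t+1}<f_t^{3/2}\mid x_t\big)\le2D\sqrt{Wr^2/\Gamma_{\min}}\;f_t^{-1/4}. \tag{B.2}$$
Recall that $r\kappa\le e^L$. Once $f_t\ge e^{8L}$, the probability that $f_{s+1}<f_s^{3/2}$ for some $s\ge t$ is therefore at most
$$Ce^{L/2}\sum_{n\ge0}e^{-2L(3/2)^n}\le Ce^{-L}.$$
It remains to show that the level $e^{8L}$ is reached.

Call a step *regular* if $\Gamma\succeq(r/2)I$ and $(\Delta_l^{\mathrm T}Hx_t)^2\le2Lf_t$ for all $l$. Apply (2), using $\|H\|_F^2\le r$ and, for the off-diagonal entries of $\Gamma$, the concatenated vector $(\Delta_l,\Delta_{l'})$. It follows that the first $\lceil2r\rceil$ steps are all regular with probability at least $1-Cre^{-L}$.

Put $\ell=4WL/r$. In a regular step $f(\Pi x_t)\le\ell f_t$, so $f_{t+1}\ge e^{-2\ell}f_t$.

Call a step *strong* if $|\xi_1-\xi^\circ|\ge1/(16D)$. In a regular strong step from $f_t\ge F/2$, inequality (B.1) and the choice of $F$ give $f(\Pi x_{t+1})\ge5\ell f_t$. Hence $f_{t+1}\ge(1+4\ell)f_t\ge e^{2\ell}f_t$.

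Let $n_t$ count the steps among the first $t$ that are not strong. Given the past, a step fails to be strong with probability at most $1/8$. Since $1+(e-1)/8<e^{1/4}$, the process $e^{n_t-t/4}$ is a supermartingale. So with probability at least $1-e^{-L}$, one has $n_t\le t/4+L$ for all $t$.

As $\eta$ is small, $4\ell L\le\ln2$. On the two events just described, induction gives
$$f_t\ge Fe^{2\ell(t-2n_t)}\ge\tfrac12Fe^{\ell t}\qquad\text{for }t\le\lceil2r\rceil .$$
At $t=\lceil2r\rceil$ the right-hand side is at least $e^{8L}$. ∎
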